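\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Much Entropy Is Needed to Recover a Pricing Kernel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apart from trivial cases, relaxed entropy maximization recovers the pricing kernel in $L^1$ from $N$ noisy put prices if and only if the weight of the entropy term tends to zero more slowly than $N^{-4/5}$. Neither smoothness nor finite entropy is required. Below this threshold the estimate becomes singular to the true kernel. At the threshold its error has a non-random limit that does not depend on the prior. Choosing the weight by validation on prices is consistent if the kernel has finite relative entropy, and can fail completely otherwise.

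MSC (2020) 62G08, 62G20, 65J22, 91G20
\end{abstract}

\section{Introduction}

A pricing kernel $p$ assigns to a European put with strike $K$ the price
\[
S(K)=\int (K-x)_+\,p(x)\,dx .
\]
To estimate the kernel from $N$ noisy prices, Kargin (2003) proposed the relaxed maximum entropy method: minimize the mean squared pricing error plus $\lambda$ times the entropy relative to a prior kernel. His theorem says that some sequence of weights $\lambda_N$ gives a consistent estimate of the \emph{cumulative} kernel.

For that purpose, however, least squares under the constraint $p\geq0$ is already enough. What the entropy term adds is a density, and it is the density that carries information about risk aversion. Moreover, the $L^1$ error of the density equals the largest pricing error over all claims with payoff bounded by one. Is this density correct, and for which weights?

This paper shows that the answer is governed by the number $c=N^{4/5}\lambda$. Suppose that $\lambda\to0$. If $c\to\infty$, the estimate converges in $L^1$ for every integrable kernel and every positive prior. If $c\to0$, the estimate concentrates on a set to which the true kernel gives vanishing mass. In between, the ratio of the estimate to the truth remains random at almost every point, and the $L^1$ error tends to a constant $\Phi(c)$. The law of the ratio comes from a pair of differential equations driven by white noise. These results are uniform in $\lambda$, so they cover weights chosen from the data.

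The exponent can be guessed as follows. Oscillations of the kernel with amplitude one and wavelength $h$ move prices by $h^2$, so they cost $h^4+\lambda$ in the objective function. By following the noise they gain $h^2(Nh)^{-1/2}$. The gain exceeds the cost for some $h$ when $\lambda$ is below $N^{-4/5}$.

In practice the weight is often selected by the fit to prices that were withheld from estimation. Prices are insensitive to oscillations of the kernel, so it is not obvious on which side of the threshold this rule lands. It lands on the correct side whenever the true kernel has finite entropy relative to the prior. On the other hand, a prior that is too thin near a single point can push the rule below the threshold and ruin the estimate everywhere.

The closest earlier work is the following. Entropy methods for option prices go back to Buchen and Kelly (1996) and Stutzer (1996). For general linear inverse problems, Eggermont (1993) and Engl and Landl (1993) proved $L^1$ convergence when the solution has finite entropy, the noise has norm $\delta$, and both $\lambda$ and $\delta^2/\lambda$ vanish; see the survey by Clason et al.\ (2018). Burger et al.\ (2018) treat convex penalties under white noise, and Miller and Hohage (2022) treat Banach space penalties that are infinite at the solution. These results bound the error from above. Here, for the put operator, we find the limit of the error, and hence a necessary and sufficient condition. The model for such a condition is Devroye's (1983) theorem on kernel density estimates. For quadratic penalties the exponent is suggested by the equivalent bandwidth $\lambda^{1/4}$ of Silverman (1984).

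At $\lambda=0$ the problem is convex regression. Its local scale $N^{-1/5}$ was found by Mammen (1991), and its limit process by Groeneboom et al.\ (2001a, b). That process is the endpoint of the family constructed below. More recently, Lim and Zhang (2026) obtained minimax rates for pricing laws in the weaker Wasserstein distance, and Shikhman et al.\ (2026) showed numerically that accurate prices need not give an accurate density. Jahn and Kirilin (2025) proved consistency of generalized cross-validation for a linear regularization method.

Section 2 defines the estimate. Section 3 states the local limit theorem and derives the threshold from it. Sections 4 and 5 prove the local limit theorem. Section 6 studies validation, and Section 7 sums up.

\section{What does the method compute?}

Let the state prices form a finite non-negative measure $P$ on $[0,B]$. Write $dP=p\,dx+dP_s$, where $P_s$ is singular, and let $\|\cdot\|$ denote the total variation norm. Put prices are $S(K)=AP(K)=\int(K-x)_+dP(x)$. We observe
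\[
S_i=S(K_i)+\eps_i,\qquad i=1,\dots,N,
\]
where the errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. The strikes are non-random, may depend on $N$, and lie in $[0,\overline K]$, where $\overline K>B$. We assume that for a continuous positive probability density $\rho$ on $[0,\overline K]$,
\begin{equation}\label{design}
\Delta_N=\sup_y\Big|\frac1N\#\{i:K_i\le y\}-\int_0^y\rho\Big|=o(N^{-2/5}).
\end{equation}
This holds for equally spaced strikes, and almost surely for strikes drawn independently from $\rho$. Let $\langle f,g\rangle_N=N^{-1}\sum f(K_i)g(K_i)$, with norm $\|\cdot\|_N$ and with the same notation for vectors. The letter $C$ denotes constants that may change from line to line.

The prior is any integrable function $q$ on $[0,B]$ that is positive almost everywhere. For $\lambda>0$, the estimate $p_\lambda$ minimizes
\begin{equation}\label{rme}
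\frac1N\sum_{i=1}^N\big(Af(K_i)-S_i\big)^2+\lambda H(f),\qquad
H(f)=\int_0^B\Big(f\ln\frac fq-f+q\Big),
\end{equation}
over integrable $f\ge0$. Note that $H\geq0$.\footnote{Kargin's penalty $\int f\ln(f/p_0)$ differs from $H$ by a constant if $q=p_0/e$.} We write
\[
dP_\lambda=p_\lambda dx,\qquad u_\lambda=Ap_\lambda-S,\qquad
M(y)=\sum_{K_i\le y}\eps_i,\qquad \zeta_N=\frac1N\max_y|M(y)| .
\]
By Kolmogorov's inequality, $\zeta_N=O_P(N^{-1/2})$. The first lemma is the usual dual description of an entropy estimate.

\begin{lemma}\label{form}
The minimizer is unique, and $p_\lambda=qe^{G}$, where
\begin{equation}\label{G}
G(y)=\frac{2}{N\lambda}\sum_{i=1}^N\big(\eps_i-u_\lambda(K_i)\big)(K_i-y)_+ .
\end{equation}
\end{lemma}

\textbf{Proof:} For $\alpha\in\mathbb R^N$ let $G_\alpha(y)=\frac2{N\lambda}\sum\alpha_i(K_i-y)_+$. The function $N^{-1}\sum(\alpha_i-S_i)^2+\lambda\int qe^{G_\alpha}$ is smooth and strongly convex. At its minimum, $\alpha_i=S_i-Ag(K_i)$, where $g=qe^{G_\alpha}$. It follows that the value of (\ref{rme}) at any $f$ exceeds its value at $g$ by
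$\|A(f-g)\|_N^2+\lambda\int(f\ln(f/g)-f+g)$. This is positive unless $f=g$. QED.

The cumulative kernel is estimated consistently however fast the weight decreases.

\begin{lemma}\label{weak}
Take non-random error vectors with $\zeta_N\to0$, and any $\lambda=\lambda_N\to0$. Then $u_\lambda\to0$ uniformly on $[0,\overline K]$, and $P_\lambda\to P$ weakly. In particular, $\|P_\lambda\|\to\|P\|$.
\end{lemma}

\textbf{Proof:} If $f\ge0$ has mass $m$, then $u=Af-S$ vanishes at zero and has Lipschitz constant at most $m+\|P\|$. Summation by parts gives $|\langle\eps,u\rangle_N|\le2\overline K\zeta_N(m+\|P\|)$. Also $Af(K)\ge m(K-B)$ for $K>B$, so $m\le C(1+\|u\|_N)$ for large $N$.

Cut $[0,B]$ into intervals shorter than $\eta$, and spread the $P$-mass of each over that interval in proportion to $q$. The resulting $f$ has $H(f)<\infty$ and $|Af-S|\le\eta\|P\|$. Comparison of $p_\lambda$ with $f$ in (\ref{rme}) yields
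\[
\|u_\lambda\|_N^2\le\eta^2\|P\|^2+\lambda H(f)+C\zeta_N(1+\|u_\lambda\|_N).
\]
Since $\eta$ is arbitrary, $\|u_\lambda\|_N\to0$. So the masses $\|P_\lambda\|$ are bounded, the $u_\lambda$ are equi-Lipschitz, and $u_\lambda\to0$ uniformly by (\ref{design}). Any weak limit point of $P_\lambda$ has the same put prices on $[0,\overline K]$ as $P$, and therefore equals $P$. QED.

For random errors, the conclusions consequently hold in probability, uniformly over $0<\lambda\le\overline\lambda_N$, for any sequence $\overline\lambda_N\to0$.

\section{The critical weight is $N^{-4/5}$.}

We begin with the equations that describe the estimate near a point. Let $\tau\ge0$, and let $V$ be a continuous function on $\mathbb R$ with $V(0)=0$. A pair $(v,w)$ of continuous functions on $\mathbb R$ \emph{solves the local problem} $\mathcal L(\tau,V)$ if, in the sense of distributions,
\begin{equation}\label{local}
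v''=\mu-dt,\qquad w''=V'-v,
\end{equation}
where $\mu$ is a non-negative measure such that
\begin{equation}\label{link}
\begin{cases}
\mu=e^{w/\tau}dt,&\text{if }\tau>0,\\
w\le0\text{ everywhere and }w=0\text{ on the support of }\mu,&\text{if }\tau=0.
\end{cases}
\end{equation}
Here $v$ represents the magnified price error, and $\mu$ the magnified estimate. By (\ref{local}), $w$ is continuously differentiable.

Call $x\in(0,B)$ \emph{regular} if $p(x)$ and $q(x)$ are positive and finite, $x$ is a Lebesgue point of both functions, and $P_s[x-r,x+r]=o(r)$. Almost every point with $p(x)>0$ is regular. For such a point define
\[
\ell=\Big(\frac{\sigma^2}{N\rho(x)p(x)^2}\Big)^{1/5},\qquad
\gamma(x)=\frac{p(x)^{3/5}}{2\rho(x)^{1/5}\sigma^{8/5}},\qquad
\tau(\lambda)=\gamma(x)N^{4/5}\lambda .
\]

\begin{theorem}\label{pointwise}
Let $W$ be a standard two-sided Brownian motion.

(a) Almost surely, for every $\tau\ge0$ the problem $\mathcal L(\tau,W)$ has exactly one solution $(v_\tau,w_\tau)$ with $v_\tau(t)=o(t^2)$ as $|t|\to\infty$. Put
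\[
\xi_\tau=e^{w_\tau(0)/\tau}\quad(0<\tau<\infty),\qquad \xi_0=0,\qquad\xi_\infty=1 .
\]
Almost surely, $\xi_\tau$ is continuous on $[0,\infty]$ and $v_\tau(0)$ is continuous on $[0,\infty)$.

(b) If $0<\tau<\infty$, then $\E\xi_\tau=1$ and $\Pr(\xi_\tau=1)=0$. If $0\le\tau<\infty$, then $\Pr(v_\tau(0)\ne0)>0$.

(c) Let $x$ be regular, $\overline\lambda_N\to0$, and $c<\infty$. The data can be coupled with $W$ so that, in probability,
\[
\sup_{0<\lambda\le\overline\lambda_N}\Big|\frac{p_\lambda(x)}{p(x)}-\xi_{\tau(\lambda)}\Big|\to0,\qquad
\sup_{0<\lambda\le cN^{-4/5}}\Big|\frac{u_\lambda(x)}{p(x)\ell^2}-v_{\tau(\lambda)}(0)\Big|\to0 .
\]
At two distinct regular points this can be done simultaneously, with independent Brownian motions.
\end{theorem}

For $\tau=0$, the function $\int_0^tW+t^4/24-w_0(t)$ is, up to scaling, the ``invelope'' of Groeneboom et al.\ (2001a).

We postpone the proof and turn to the global error. Define
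\[
L(\tau)=2\E(1-\xi_\tau)_+,\qquad
\Phi(c)=2\|P_s\|+\int_{\{p>0\}}L\big(c\gamma(x)\big)\,p(x)\,dx .
\]
The function $L$ is the same in all models. By Theorem \ref{pointwise} it is continuous on $[0,\infty]$, with $L(0)=2$, $L(\infty)=0$, and $0<L<2$ in between. The prior does not enter $\Phi$.

\begin{theorem}\label{main}
For every $P$, every prior, and every sequence $\overline\lambda_N\to0$,
\[
\sup_{0<\lambda\le\overline\lambda_N}\Big|\,\|P_\lambda-P\|-\Phi(N^{4/5}\lambda)\Big|\to0\quad\text{in probability.}
\]
\end{theorem}

\textbf{Proof:} After enlarging $\overline\lambda_N$, we may assume that $N^{4/5}\overline\lambda_N\to\infty$. We have
\[
\|P_\lambda-P\|=\big(\|P_\lambda\|-\|P\|\big)+2\|P_s\|+2\int(p-p_\lambda)_+ ,
\]
and the first term vanishes uniformly by Lemma \ref{weak}. For $\lambda=cN^{-4/5}\leq\overline\lambda_N$, write the last term as $\int g_N(x,c)p(x)dx$, where $g_N(x,c)=2(1-p_\lambda(x)/p(x))_+\in[0,2]$.

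Fix $c\in(0,\infty)$. By Theorem \ref{pointwise}(c), $\E g_N(x,c)\to L(c\gamma(x))$ at regular points, and the covariance between the values at two distinct regular points tends to zero. By dominated convergence, $\int g_Np$ converges in mean square to $\int L(c\gamma)p$.

For uniformity, give $[0,\infty]$ the metric $|\arctan c-\arctan c'|$, and let $\omega_N(x,\delta)$ be the modulus of continuity of $g_N(x,\cdot)$. Parts (a) and (c) of Theorem \ref{pointwise} give $\lim_{\delta\to0}\limsup_N\E\omega_N(x,\delta)=0$. Since $\omega_N\le2$, the same holds for $\E\int\omega_N(x,\delta)p(x)dx$. The function $\Phi$ is continuous on $[0,\infty]$, so it is enough to use the convergence already proved on a finite $\delta$-net contained in $(0,\infty)$. QED.

\begin{corollary}\label{iff}
Let $P$ have a density $p$ different from $0$ and from $q$. Let $\lambda_N$ be any positive weights, possibly dependent on the data. Then, with all limits in probability,
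\[
\|p_{\lambda_N}-p\|_1\to0\quad\text{if and only if}\quad\lambda_N\to0\ \text{ and }\ N^{4/5}\lambda_N\to\infty .
\]
If $N^{4/5}\lambda_N\to0$, then $\|p_{\lambda_N}-p\|_1\to2\|p\|_1$ and $\int\min(p_{\lambda_N},p)\to0$.
\end{corollary}

\textbf{Proof:} Suppose that $\|p_{\lambda_N}-p\|_1\to0$. By (\ref{G}),
$\lambda_N\sup|G|\le C(\zeta_N+\sup|u_{\lambda_N}|)\to0$. On the events $\{\lambda_N>\delta\}$ the estimate thus approaches $q$ as well as $p$. Hence their probabilities vanish, and $\lambda_N\to0$.

If $\lambda_N\to0$ in probability, then $\Pr(\lambda_N>\overline\lambda_N)\to0$ for some non-random $\overline\lambda_N\to0$. The remaining claims follow from Theorem \ref{main} and Lemma \ref{weak}, because $\Phi$ is continuous, positive on $[0,\infty)$, and has $\Phi(0)=2\|p\|_1$ and $\Phi(\infty)=0$. QED.

\section{The local problem has at most one solution.}

We cannot bound the estimate by comparing it with the true kernel in (\ref{rme}), since the true kernel may have infinite entropy. Instead we rescale at the largest length on which the price error is appreciable, and show that noise or entropy must still matter at that length. Rescaling followed by a Liouville theorem is a standard device for elliptic equations (Gidas and Spruck 1981). Everything in this section is non-random.

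The first lemma concerns perturbations of the local problem. Let $v_n,w_n$ be continuous functions on intervals that eventually contain every compact set, and let
\begin{equation}\label{pert}
v_n''=\mu_n-\pi_n,\qquad w_n''=V_n'-v_n\nu_n,\qquad \mu_n=q_ne^{w_n/\tau_n}dt .
\end{equation}
Here the non-negative measures $\pi_n,\nu_n$ converge vaguely to Lebesgue measure, and the non-negative functions $q_n$ converge to $1$ locally in $L^1$. The functions $V_n$ may have jumps. We allow $\tau_n=0$, in which case the last equation is replaced by the second line of (\ref{link}).

\begin{lemma}\label{compact}
Suppose that the $\tau_n$ are bounded, the $V_n$ are uniformly bounded on compact sets, and $|v_n(t)|\le C+t^2/4$. Then on each compact set the $w_n$ are uniformly bounded and equi-Lipschitz for large $n$. If also $\tau_n\to\tau$ and $V_n$ converges locally uniformly to a continuous $V$, then a subsequence of $(v_n,w_n)$ converges locally uniformly to a solution of $\mathcal L(\tau,V)$.
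\end{lemma}

\textbf{Proof:} It suffices to prove the bounds along a further subsequence of any given subsequence. Integrating the first equation against smooth bumps shows that the $\mu_n$ are locally bounded. So $v_n'$ has locally bounded variation, uniformly in $n$, and the $v_n$ are locally equi-Lipschitz. Along a subsequence, $v_n\to v$ locally uniformly and $\mu_n\to\mu=v''+dt$ vaguely. The measure $\mu$ is not zero, for otherwise $v+t^2/2$ would be affine, contrary to the bound on $v$.

The second equation gives $w_n=\overline w_n+\widetilde w_n$, where $\overline w_n$ is affine and
\[
\widetilde w_n(t)=\int_0^t\Big(V_n(s)-\int_0^sv_n\,d\nu_n\Big)ds .
\]
The $\widetilde w_n$ are locally bounded and equi-Lipschitz. If $\tau_n>0$, the mean value theorem shows that any fixed compact interval $I$ contains a point at which
\begin{equation}\label{mvt}
w_n=\tau_n\ln\Big(\mu_n(I)\Big/\int_Iq_n\Big).
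\end{equation}
Choose $I$ whose interior has positive $\mu$-measure. Then $w_n$ is bounded on both sides at some point of $I$. Next apply (\ref{mvt}) to the two unit intervals at distance one from $I$. Each contains a point where $w_n$ is bounded from above. For $\tau_n=0$ these three bounds are immediate from (\ref{link}). They bound both the value and the slope of $\overline w_n$, which proves the first claim.

Under the additional assumptions $\widetilde w_n$ converges locally uniformly, and $\overline w_n$ converges along a subsequence. The limit satisfies (\ref{local}). If $\tau>0$, then $q_ne^{w_n/\tau_n}\to e^{w/\tau}$ locally in $L^1$. If $\tau=0$, then $w$ cannot be positive on an interval, because the $\mu_n$ are locally bounded. Also, $\mu_n(I)\to0$ for every compact interval $I\subset\{w<0\}$. Thus (\ref{link}) holds. QED.

\begin{lemma}\label{liouville}
The only solution of $\mathcal L(0,0)$ is $v=w=0$.
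\end{lemma}

\textbf{Proof:} On a component of $\{w<0\}$ we have $\mu=0$, so $w''''=-v''=1$. A quartic with positive leading coefficient cannot be negative on a half-line, so the component is a bounded interval $(\alpha,\beta)$. Since $w\le0$ and $w\in C^1$, both $w$ and $w'$ vanish at its ends. Then $w=(t-\alpha)^2(t-\beta)^2/24>0$ inside, a contradiction. Hence $w=0$ and $v=-w''=0$. QED.

Let $\|V\|_*=\sup_t|V(t)|/(1+|t|)$ and $\theta_sV(t)=V(s+t)-V(s)$. Call a continuous $V$ \emph{admissible} if $\|\theta_sV\|_*$ is bounded along some sequence $s\to+\infty$ and along some sequence $s\to-\infty$.

\begin{lemma}\label{unique}
If $V$ is admissible and $\tau\ge0$, then $\mathcal L(\tau,V)$ has at most one solution with $v(t)=o(t^2)$.
\end{lemma}

\textbf{Proof:} Take such a solution, and points $s_n$ with $\|\theta_{s_n}V\|_*$ bounded. We first show that $v,w,w'$ are bounded along $s_n$. Let
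\[
\kappa_n=\sup\Big\{\kappa\ge0:\max_{|t|\le\kappa}|v(s_n+t)|\ge\kappa^2/4\Big\},
\]
which is finite. Suppose that $\kappa_n\to\infty$ along a subsequence. The functions
\[
v_n(t)=\kappa_n^{-2}v(s_n+\kappa_nt),\qquad w_n(t)=\kappa_n^{-4}w(s_n+\kappa_nt)
\]
solve $\mathcal L(\kappa_n^{-4}\tau,V_n)$, where $V_n(t)=\kappa_n^{-3}\theta_{s_n}V(\kappa_nt)$ and $\|V_n\|_*\le C\kappa_n^{-2}$. Moreover, $|v_n(t)|\le\max(1,t^2)/4$ and $\max_{[-1,1]}|v_n|=1/4$. Lemma \ref{compact} then produces a non-zero solution of $\mathcal L(0,0)$, contradicting Lemma \ref{liouville}. So the $\kappa_n$ are bounded, and $|v(s_n+t)|\le C+t^2/4$. The first part of Lemma \ref{compact}, applied to the translates, bounds $w(s_n)$ and $w'(s_n)$.

Now take two solutions, and put $d=v_1-v_2$ and $z=w_1-w_2$. Then $z''=-d$ and $d''=\mu_1-\mu_2$. The measure $zd''$ is non-negative. For $\tau>0$ this is the monotonicity of the exponential, and for $\tau=0$ the measure equals $-w_1\mu_2-w_2\mu_1$. Consider\footnote{This auxiliary function is familiar in the theory of fourth-order equations; see Gazzola and Pavani (2011).} $Q=(z')^2+zd$. We have
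\[
Q'=zd'-z'd,\qquad Q''=d^2+zd''\ge d^2 .
\]
Thus $Q$ is convex. It is bounded along sequences tending to $+\infty$ and to $-\infty$, so it is constant, and $d=0$. Then $z$ is affine and bounded along the same sequences, so $z$ is constant too. Finally, $\mu_1=\mu_2\ne0$, and (\ref{link}) gives $z=0$. QED.

\section{The magnified estimate solves the local problem in the limit.}

Fix a regular point $x$. In this section write $a=p(x)$, $b=q(x)$, $\rho=\rho(x)$, and $r_0=\min(x,B-x)$. The definitions of $\ell$ and $\gamma$ give
\[
N\rho a\ell^3=\sigma\sqrt{N\rho\ell},\qquad \tau(\lambda)=\frac{\lambda}{2\rho a\ell^4}.
\]
The noise near $x$ is described by
\[
W_N(t)=\frac{M(x+\ell t)-M(x)}{\sigma\sqrt{N\rho\ell}},\qquad t\in\mathbb R .
\]
For a length $r\ge\ell$ and $|t|<r_0/r$, define
\[
v^r(t)=\frac{u_\lambda(x+rt)}{ar^2},\qquad
w^r(t)=\tau^r\Big(G(x+rt)-\ln\frac ab\Big),\qquad
\tau^r=\Big(\frac\ell r\Big)^4\tau(\lambda).
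\]
Differentiating $u_\lambda$ and (\ref{G}) twice shows that $(v^r,w^r)$ satisfies (\ref{pert}) with parameter $\tau^r$ and with
\begin{gather*}
V^r(t)=(\ell/r)^3\,W_N(rt/\ell),\qquad q^r(t)=q(x+rt)/b,\\
\pi^r(I)=\frac{P(x+rI)}{ar},\qquad \nu^r(I)=\frac{\#\{i:K_i\in x+rI\}}{N\rho r}.
\end{gather*}
If $N\to\infty$ and $\ell\le r\to0$, then $q^r$ and $\pi^r$ converge as required in (\ref{pert}) because $x$ is regular, and $\nu^r$ does so by (\ref{design}). Note also that
\begin{equation}\label{ratio}
\|V^r\|_*\le(\ell/r)^2\|W_N\|_*,\qquad \frac{p_\lambda(x)}{p(x)}=e^{w^r(0)/\tau^r}.
\end{equation}

\begin{lemma}\label{zoom}
Along any sequence $N\to\infty$, take non-random error vectors such that $\|W_N\|_*$ is bounded and $W_N$ converges locally uniformly to an admissible $V$. Let $\lambda=\lambda_N\to0$ and $\tau(\lambda)\to\tau\in[0,\infty]$.

If $\tau<\infty$, then $\mathcal L(\tau,V)$ has a solution with $v(t)=o(t^2)$, and $(v^\ell,w^\ell)$ converges to it locally uniformly. If $\tau=\infty$, then $p_\lambda(x)/p(x)\to1$.
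\end{lemma}

\textbf{Proof:} We have $\zeta_N\le CN^{-2/5}\|W_N\|_*\to0$, so $u_\lambda\to0$ uniformly by Lemma \ref{weak}. Put $h=\ell$ if $\tau<\infty$, and $h=\ell\,\tau(\lambda)^{1/4}=(\lambda/(2\rho a))^{1/4}$ if $\tau=\infty$. In both cases $h\to0$, and $h\geq\ell$ for large $N$. For $0<\eta\le1/4$ let
\[
r_N=\sup\Big\{r\in[0,r_0]:\max_{|y-x|\le r}|u_\lambda(y)|\ge\eta ar^2\Big\}.
\]
Then $r_N\to0$. Suppose that $r_N/h\to\infty$ along a subsequence, and take $r=r_N$. We get $\tau^r\to0$, $\|V^r\|_*\to0$, $|v^r(t)|\le\eta\max(1,t^2)$, and $\max_{[-1,1]}|v^r|=\eta$. This is impossible by Lemmas \ref{compact} and \ref{liouville}. Consequently, for every such $\eta$ there is a constant $C_\eta$ with
\[
|v^h(t)|\le C_\eta+\eta t^2\qquad\text{for all large }N .
\]

By Lemma \ref{compact}, every subsequence of $(v^h,w^h)$ has a further subsequence that converges to a solution of a local problem. The last bound shows that the limit has $v(t)=o(t^2)$. If $\tau<\infty$, the problem is $\mathcal L(\tau,V)$, and Lemma \ref{unique} gives convergence of the whole sequence. If $\tau=\infty$, then $\tau^h=1$ and $V^h\to0$, so the problem is $\mathcal L(1,0)$. The zero pair solves it, and therefore $w^h\to0$ by Lemma \ref{unique}. Now use (\ref{ratio}). QED.

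\textbf{Proof of Theorem \ref{pointwise}:} By (\ref{design}) and Donsker's theorem, $W_N$ converges in law to $W$ on compact sets. At two distinct points the limits are independent, since the windows are eventually disjoint. At most $CN\ell2^k$ strikes lie within distance $2^k\ell$ of $x$, so Kolmogorov's inequality gives
\[
\Pr(\|W_N\|_*>R)\le\sum_{k\ge0}\Pr\Big(\max_{|t|\le2^k}|W_N(t)|>R2^{k-1}\Big)\le CR^{-2}.
\]
The estimate depends on the errors only through $W_N$. By Skorokhod's representation theorem we may assume that $W_N\to W$ locally uniformly almost surely, at one point or jointly at two. Fatou's lemma gives $\liminf_N\|W_N\|_*<\infty$ almost surely. It also shows that $W$ is almost surely admissible, since the variables $\|\theta_kW\|_*$ are finite and identically distributed.

Lemmas \ref{unique} and \ref{zoom}, applied in any one model that has a regular point, now give existence and uniqueness in (a). The solution is a measurable function of $W$, because its graph is a Borel set. By uniqueness this function commutes with shifts, so the process $(v_\tau,w_\tau)$ is stationary.

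Next, fix $\tau\in[0,\infty)$. We claim that
\begin{equation}\label{nozero}
\Pr(w_\tau(0)=0)=0 .
\end{equation}
Let $Z=\{t\in[0,1]:w_\tau(t)=w_\tau'(t)=0\}$. This set contains almost every zero of $w_\tau$ in $[0,1]$. If $t$ and $t+s$ lie in $Z$, then (\ref{local}) gives $|W(t+s)-W(t)|\le |s|\max_{[0,1]}|v_\tau|$. So for small $s>0$,
\[
Z\cap(Z-s)\subset\{t\in[0,1]:|W(t+s)-W(t)|\le s^{3/4}\}.
\]
As $s\to0$, the measure of the left side tends to that of $Z$, while the expected measure of the right side is $O(s^{1/4})$. By Fatou's lemma $Z$ is almost surely a null set, and stationarity gives (\ref{nozero}).

This proves that $\Pr(\xi_\tau=1)=0$ for $0<\tau<\infty$. If $v_\tau(0)$ vanished almost surely, stationarity would give $v_\tau\equiv0$. Then $\mu=dt$ and $w_\tau\equiv0$, contrary to (\ref{nozero}). For $\tau>0$, stationarity of $v_\tau'$ gives
\[
\frac1T\int_0^Te^{w_\tau/\tau}dt=1+\frac{v_\tau'(T)-v_\tau'(0)}T\to1
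\]
in probability. By the ergodic theorem for non-negative stationary processes, $\E\xi_\tau=1$. This proves (b).

Finally, we may assume that $N^{4/5}\overline\lambda_N\to\infty$. Fix an outcome outside a null set, and consider any subsequence of $N$ on which $\|W_N\|_*$ is bounded. By Lemma \ref{zoom} and (\ref{ratio}),
\[
p_{\lambda_N}(x)/p(x)\to\xi_\tau\quad\text{whenever }\lambda_N\le\overline\lambda_N\text{ and }\tau(\lambda_N)\to\tau\in[0,\infty].
\]
At $\tau=0$ this uses $w_0(0)<0$, which follows from (\ref{link}) and (\ref{nozero}). Likewise $v^\ell(0)\to v_\tau(0)$ if $\tau<\infty$. Convergence along all convergent sequences of arguments implies that the limit is continuous and that the convergence is uniform on compact sets. This completes (a). It also shows that both suprema in (c), multiplied by the indicator of $\{\|W_N\|_*\le R\}$, tend to zero almost surely. Letting $R\to\infty$ proves (c). QED.

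\section{Validation succeeds when the entropy is finite.}

In this section $P$ has a non-zero density $p$, and $\E\eps_1^4<\infty$. Suppose that we have a second, independent sample of $N$ prices that satisfies the same assumptions. For instance, the two samples may be the odd and even strikes of a regular grid. Let $\Lambda_N$ consist of the numbers $2^{-k}$ in $[1/N,1/\ln N]$. Compute $p_\lambda$ from the first sample, and let $\widehat\lambda\in\Lambda_N$ minimize the mean squared pricing error on the second. This rule uses neither $\sigma$ nor the value of the threshold.

\begin{theorem}\label{cv}
If $H(p)<\infty$, then in probability
\[
N^{4/5}\|u_{\widehat\lambda}\|_2^2\to0,\qquad N^{4/5}\widehat\lambda\to\infty,\qquad\|p_{\widehat\lambda}-p\|_1\to0 .
\]
\end{theorem}

Here $\|\cdot\|_2$ is the norm of $L^2[0,\overline K]$. The proof rests on the following estimates, in which $U_\lambda=N^{2/5}\|u_\lambda\|_2$ and $D_\lambda=\|p_\lambda-p\|_1$.

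\begin{lemma}\label{price}
Whether or not $H(p)$ is finite, the following statements hold uniformly in $0<\lambda\le1/\ln N$.

(i) $C^{-1}U_\lambda-o_P(1)\le N^{2/5}\|u_\lambda\|_N\le CU_\lambda+o_P(1)$, for the strikes of either sample.

(ii) $U_{\widehat\lambda}\le CU_\lambda+o_P(1)$ for $\lambda\in\Lambda_N$.

(iii) For each $\eta\in(0,1]$ there are random variables $T_N$, with $\limsup\E T_N^2$ bounded independently of $\eta$, such that
\[
N^{4/5}|\langle\eps,u_\lambda\rangle_N|\le T_N\big(\eta^{1/2}U_\lambda+\eta^{-1/2}(U_\lambda D_\lambda)^{1/2}\big).
\]

(iv) For each $c<\infty$ there is $\delta>0$ such that $\Pr(\inf_{\lambda\le cN^{-4/5}}U_\lambda\ge\delta)\to1$.
\end{lemma}

\textbf{Proof:} (i) Integration by parts gives $|\,\|u\|_N^2-\int u^2\rho\,|\le C\Delta_N\|u'\|_\infty\|u\|_2$. By Lemma \ref{weak}, $\sup_\lambda\|u_\lambda'\|_\infty=O_P(1)$. Now use (\ref{design}).

(ii) Let tildes refer to the second sample, and put
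\[
\chi=\max_{\lambda\in\Lambda_N}|\langle\widetilde\eps,u_\lambda\rangle_{\widetilde N}|/\|u_\lambda\|_{\widetilde N},
\]
with $0/0=0$. Conditioning on the first sample gives $\E\chi^2\le\sigma^2|\Lambda_N|/N=o(N^{-4/5})$. The definition of $\widehat\lambda$ gives $(\|u_{\widehat\lambda}\|_{\widetilde N}-\chi)^2\le(\|u_\lambda\|_{\widetilde N}+\chi)^2$. Apply (i).

(iii) Cut $[0,\overline K]$ into $m=\lceil\eta N^{1/5}\rceil$ equal cells. For large $N$, each holds at most $CN/m$ strikes. Let $g$ be constant on each cell $I$, with $\int_Ig=N^{-1}\sum_{K_i\in I}\eps_i$, and let $Y(y)=M(y)/N-\int_0^yg$. Then
\[
\langle\eps,u\rangle_N=\int gu-\int Yu',\qquad \E\|g\|_2^2\le Cm/N .
\]
The variable $NY(y)$ is a sum of the errors in one cell, with coefficients bounded by one. Hence $\E\|Y\|_4^4\le C(Nm)^{-2}$.

The Gagliardo--Nirenberg inequality (Nirenberg 1959) states that on a bounded interval $\|u'\|_{4/3}^2\le C\|u\|_2(\|u''\|_1+\|u\|_2)$. Since $u_\lambda(0)=u_\lambda'(0)=0$ and $\|u_\lambda''\|_1=D_\lambda$, it gives $\|u_\lambda'\|_{4/3}^2\le C\|u_\lambda\|_2D_\lambda$. H\"older's inequality now proves the claim with
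\[
T_N=C\big((N/m)^{1/2}\|g\|_2+(Nm)^{1/2}\|Y\|_4\big).
\]

(iv) By the definition of $\ell=\ell(x)$,
\[
U_\lambda^2\ge\int_{\{p>0\}}\sigma^{8/5}p^{2/5}\rho^{-4/5}\min\Big\{1,\Big(\frac{u_\lambda}{p\ell^2}\Big)^2\Big\}dx .
\]
The weight is integrable and the minimum is bounded. So the averaging argument in the proof of Theorem \ref{main} applies, with the second limit in Theorem \ref{pointwise}(c). It replaces the minimum by $\E\min\{1,v_{\tau(\lambda)}(0)^2\}$, with an error that is $o_P(1)$ uniformly in $\lambda\le cN^{-4/5}$. By Theorem \ref{pointwise}(a) and (b), the resulting integral is a continuous positive function of $N^{4/5}\lambda\in[0,c]$. QED.

\textbf{Proof of Theorem \ref{cv}:} Relative entropy is lower semicontinuous under weak convergence. Hence, by Lemma \ref{weak},
\[
\delta_N=\sup_{\lambda\le1/\ln N}\big(H(p)-H(p_\lambda)\big)_+\to0
\]
in probability. Choose non-random $\lambda=\lambda_N\in\Lambda_N$ with $N^{4/5}\lambda\to\infty$ so slowly that $N^{4/5}\lambda\delta_N\to0$ in probability. Theorem \ref{main} gives $D_\lambda\to0$.

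Comparison of $p_\lambda$ with $p$ in (\ref{rme}) gives $\|u_\lambda\|_N^2\le\lambda\delta_N+2\langle\eps,u_\lambda\rangle_N$. By (i) and (iii),
\[
U_\lambda^2\le o_P(1)+CT_N\big(\eta^{1/2}U_\lambda+\eta^{-1/2}(U_\lambda D_\lambda)^{1/2}\big).
\]
It follows first that $U_\lambda=O_P(1)$, and then that $U_\lambda^2\le C\eta T_N^2+o_P(1)$. Since $\eta$ is arbitrary, $U_\lambda\to0$. Now (ii) gives $U_{\widehat\lambda}\to0$, and (iv) forces $N^{4/5}\widehat\lambda\to\infty$. Theorem \ref{main} gives the last claim. QED.

As $\lambda\downarrow0$ with the data fixed, the fitted prices at the strikes tend to those of constrained least squares. This is because any measure can be approximated by densities of finite entropy, as in Lemma \ref{weak}. By (i) and (iv), the mean squared price error of least squares is therefore at least of order $N^{-4/5}$. So at each fixed kernel of finite entropy, the validated estimate beats least squares by a factor that tends to infinity, even if the prior is a poor guess.

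Theorem \ref{main} did not need finite entropy. In Theorem \ref{cv} this assumption cannot be dropped.

\begin{theorem}\label{fail}
Let $B=2$, $p=1$, and $q(x)=\exp(-(x-1)^{-2})$. Then $N^{4/5}\widehat\lambda\to0$ and $\|p_{\widehat\lambda}-p\|_1\to2\|p\|_1$ in probability.
\end{theorem}

\textbf{Proof:} Put $h=N^{-1/5}$. Let $f=0$ for $|x-1|<h$, $f=2$ for $h\le|x-1|\le2h$, and $f=1$ elsewhere. It has the same mass and first moment as $p$, so $|Af-S|\le Ch^2$. Also $H(f)\le C/h$. Take $\lambda\in\Lambda_N\cap[1/N,2/N]$. Comparison of $p_\lambda$ with $f$ gives
\[
\|u_\lambda\|_N^2\le O_P(N^{-4/5})+2\langle\eps,u_\lambda\rangle_N .
\]
Since $D_\lambda=O_P(1)$, parts (i) and (iii) of Lemma \ref{price} give $U_\lambda=O_P(1)$. By (ii) and (i), both $\|u_{\widehat\lambda}\|_2$ and $\|u_{\widehat\lambda}\|_N$ are $O_P(N^{-2/5})$.

Let $r=N^{-1/7}$ and $v(t)=u_{\widehat\lambda}(1+rt)/r^2$. Then $\int v^2=O_P(N^{5/7-4/5})\to0$. Since $v''=p_{\widehat\lambda}(1+rt)-1$ and $p_{\widehat\lambda}\ge0$, we get $P_{\widehat\lambda}(1+rI)/r\to|I|$ in probability for each bounded interval $I$.

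Apply the mean value theorem to $p_{\widehat\lambda}=qe^G$. There is a point of $[1-r,1+r]$ where $G\ge r^{-2}-o_P(1)$, and a point of $[1+2r,1+3r]$ where $G\le r^{-2}/4+o_P(1)$. So $\|G'\|_\infty\ge r^{-3}/8$ with probability tending to one. On the other hand, (\ref{G}) gives
\[
\widehat\lambda\,\|G'\|_\infty\le4\zeta_N+2\|u_{\widehat\lambda}\|_N=O_P(N^{-2/5}).
\]
Therefore $\widehat\lambda=O_P(N^{-29/35})=o_P(N^{-4/5})$, and Corollary \ref{iff} applies. QED.

\section{Conclusion}

Every vanishing entropy weight gives a consistent cumulative pricing kernel. The kernel itself is recovered exactly when the weight is also large compared with $N^{-4/5}$. The transition from a singular estimate to a consistent one is described by a single function $L$, defined through the local problem. No closed form for $L$ is obtained here.

The prior has no effect on this transition, but it does affect the weight that validation selects. With finite relative entropy, validation on prices recovers the kernel. Without it, the selected estimate can be asymptotically singular to the truth.

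\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Buchen, P. W. and M. Kelly (1996). The maximum entropy distribution of an asset inferred from option prices. \emph{J. Financ. Quant. Anal.} 31, 143--159.
\item Burger, M., T. Helin, and H. Kekkonen (2018). Large noise in variational regularization. \emph{Trans. Math. Appl.} 2. arXiv:1602.00520.
\item Clason, C., B. Kaltenbacher, and E. Resmerita (2018). Regularization of ill-posed problems with non-negative solutions. arXiv:1805.01722.
\item Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.} 11, 896--904.
\item Eggermont, P. P. B. (1993). Maximum entropy regularization for Fredholm integral equations of the first kind. \emph{SIAM J. Math. Anal.} 24, 1557--1576.
\item Engl, H. W. and G. Landl (1993). Convergence rates for maximum entropy regularization. \emph{SIAM J. Numer. Anal.} 30, 1509--1536.
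\item Gazzola, F. and R. Pavani (2011). Blow up oscillating solutions to some nonlinear fourth order differential equations. \emph{Nonlinear Anal.} 74, 6696--6711.
\item Gidas, B. and J. Spruck (1981). A priori bounds for positive solutions of nonlinear elliptic equations. \emph{Comm. Partial Differential Equations} 6, 883--901.
\item Groeneboom, P., G. Jongbloed, and J. A. Wellner (2001a). A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+\,t^4$. \emph{Ann. Statist.} 29, 1620--1652.
\item Groeneboom, P., G. Jongbloed, and J. A. Wellner (2001b). Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.} 29, 1653--1698.
\item Jahn, T. and M. Kirilin (2025). Convergence of generalized cross-validation with applications to ill-posed integral equations. arXiv:2506.14558.
\item Kargin, V. (2003). Consistent estimation of pricing kernels from noisy price data. arXiv:math/0310223.
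\item Lim, T. and Y. Zhang (2026). Random basket quotes: minimax distributional recovery and price estimation. arXiv:2611.41688.
\item Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. \emph{Ann. Statist.} 19, 741--759.
\item Miller, P. and T. Hohage (2022). Convergence rates for oversmoothing Banach space regularization. \emph{Electron. Trans. Numer. Anal.} 57, 101--126.
\item Nirenberg, L. (1959). On elliptic partial differential equations. \emph{Ann. Scuola Norm. Sup. Pisa} 13, 115--162.
\item Shikhman, L. J., M. Galarnyk, A. Dash, and N. A. Welsh (2026). Inverse learning of latent risk-neutral densities from irregular option quotes. arXiv:2607.27188.
\item Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.} 12, 898--916.
\item Stutzer, M. (1996). A simple nonparametric approach to derivative security valuation. \emph{J. Finance} 51, 1633--1652.
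\end{list}

\end{document}
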